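\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\pof}{\mathrm{PoF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Smoothed Price of Fairness\\ for Allocating a Bounded Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number $k$ of agents share a resource that is consumed in indivisible items, each weighing at most a fraction $\alpha$ of the capacity. Nicosia, Pacifici and Pferschy showed that a fair allocation loses at most a fraction $\alpha$ of the optimal total utility, and that for two agents this bound is asymptotically attained. We study how much of this loss remains, as $\alpha\to0$, when adversarial weights are perturbed by independent noise of width $\sigma\alpha$ (uniform, or with a comparably bounded density).

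If the agents own separate items and $\sigma\le1/2$, the smoothed Price of Fairness is $\Theta(\min\{\alpha,\alpha^{3/2}/\sigma^2\})$ under maximin, Kalai--Smorodinsky and proportional fairness. If the items are shared, the price of maximin fairness is $\Theta(\alpha)$ for $\sigma\le\alpha/(16k)$, but it equals $k^{-(1+o(1))/((k-1)\alpha)}$ for $\alpha\ll\sigma\ll1$. For shared items we also find a sharp threshold. When $\sigma\gg\alpha$ and the weights have a limiting distribution with no atom at zero, maximin fairness costs \emph{exactly nothing} with high probability if the capacity is a fixed fraction of the total demand above a critical value. Below that value it has a positive cost, whose exponential rate we determine. For two agents and uniform weights the critical fraction is about $0.82$.
\end{abstract}

\section{Introduction}

A decision maker who divides a budget or a bandwidth among several agents would like to know what it costs to be fair. Nicosia, Pacifici and Pferschy \cite{npp} studied this question for a resource that can be handed out only in given discrete amounts, called items. In their \emph{Fair Subset Sum Problem} (FSSP) the utility of an agent is the total weight of the items it receives. The \emph{Price of Fairness} is the largest relative loss of total utility caused by choosing a fair solution in place of a system optimum.

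Without further restrictions the loss can be total. The authors of \cite{npp} regard the instances that show this as pathological, and exclude them by bounding every weight by a fraction $\alpha$ of the capacity. For two agents and small $\alpha$ they find that the price of maximin fairness is $(1+o(1))\alpha$, whether the agents own separate items or draw from a common pool. However, $\alpha$ also bounds the loss of every Pareto efficient solution, fair or not. Moreover, the instances that attain it consist of many items of exactly the same weight. The question behind the parameter $\alpha$ therefore remains: what does fairness cost on instances that are not finely tuned, and when does it cost anything at all?

We answer this by smoothed analysis, for any fixed number $k$ of agents and $\alpha\to0$. An adversary chooses the instance, with any number of items. Each weight is then moved at random within a window of $\sigma$ times the largest allowed weight. There are three main results.

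First, with separate items and $\sigma\le1/2$, the price is $\Theta(\min\{\alpha,\alpha^{3/2}/\sigma^2\})$ for all three fairness notions of \cite{npp}. Thus the worst-case order survives noise up to $\sigma=\alpha^{1/4}$, and the price is never below order $\alpha^{3/2}$.

Second, with shared items the worst case collapses as soon as $\sigma/\alpha\to\infty$. If also $\sigma\to0$, the price of maximin fairness is $k^{-(1+o(1))/((k-1)\alpha)}$. For two agents this is $2^{-(1+o(1))/\alpha}$. So two models with the same first-order worst case differ exponentially after a slight perturbation.

Third, on perturbed shared instances in which the capacity and the excess demand are both proportional to the number of items, we give an entropy criterion for the loss to be exactly zero. The criterion compares the precision with which an optimal item set can be divided into $k$ equal parts with the gap between the best and the second best item set. It yields a sharp threshold in the scarcity of the resource.

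\subsection{Related literature}

The Price of Fairness goes back to Caragiannis et al.\ \cite{ckkk} and Bertsimas et al.\ \cite{bft}. Tight worst-case bounds for convex utility sets are given in \cite{cdg}, and bounds for indivisible goods without a capacity constraint in \cite{blms,bbs}. The work closest to ours is \cite{npp}. We take its models and fairness notions, and our two examples are robust versions of its constructions.

Most work on fair division with random or smoothed utilities concerns the existence of envy-free or proportional allocations \cite{dgkps,ms,bfgp}. Glazner and Leshem \cite{gl} show that the relative loss of maximin fairness vanishes in large markets with i.i.d.\ light-tailed utilities. In these models the agents value the goods differently and there is no common capacity, so the loss has a different origin. Smoothed analysis is due to Spielman and Teng \cite{st}. Our noise model is of the kind used by Beier and V\"ocking \cite{bv} in discrete optimization. We know of no earlier smoothed analysis of FSSP.

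Our tools come from random number partitioning. Exponentially small optimal discrepancies for two parts were established in \cite{kklo,lueker,bcp}. For $k$ parts, the exponent $(\log k)/(k-1)$ was derived by statistical physics methods in \cite{bme}. Bovier and Kurkova \cite{bk} proved it, together with a Poisson limit, for i.i.d.\ uniform weights and parts of equal cardinality; see \cite{pittel} for the integer problem. So this exponent is not new. These results do not apply to the item set of an optimal solution, because that set depends on all the weights. We need a statement for adversarial base weights and vanishing noise, with a failure probability small enough for a union bound over all item sets. Theorem~\ref{th:cover} provides it. Its proof sorts moments by rank, as in \cite{bk}, and uses a pivoting argument in the style of Odlyzko \cite{odl}. It also follows Lueker \cite{lueker} in tracking the volume of the set of approximable targets.

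\medskip
Section~\ref{sec:not} defines the model and summarizes the results. Section~\ref{sec:gen} proves the general covering theorem. Section~\ref{sec:pof} applies it to separate items (Section~\ref{sec:sep}) and to shared items (Section~\ref{sec:sh}). Section~\ref{sec:con} lists what remains open.

\section{Notation and problem statement}\label{sec:not}

We measure weights in units of the largest allowed weight. So there are $n$ items with weights $w_i\in[0,1]$, and the capacity is $c=1/\alpha$. We write $w(S)$ for the weight of a set $S$ and $W$ for the weight of all items.

A solution $x$ gives disjoint bundles, of total weight at most $c$, to $k\ge2$ agents. With \emph{separate items}, each item can go only to its owner, and each agent owns at least one item. With \emph{shared items}, each item can go to any agent. The utility $u_j(x)$ is the weight of the bundle of agent $j$. We put $U(x)=\sum_ju_j(x)$ and $U^*=\max_xU(x)$. The \emph{slack} of $x$ is $c-U(x)$ and its \emph{loss} is $U^*-U(x)$. The fairness notions are as follows.
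\begin{itemize}
\item A \emph{maximin} solution $x_{MM}$ is a Pareto efficient maximizer of $\min_ju_j(x)$.
\item A \emph{Kalai--Smorodinsky} solution $x_{KS}$ is a Pareto efficient maximizer of $\min_ju_j(x)/\hat u_j$, where $\hat u_j=\max_yu_j(y)$.
\item A \emph{proportional fair} solution $x_{PF}$ has positive utilities and satisfies $\sum_ju_j(y)/u_j(x_{PF})\le k$ for every solution $y$. It need not exist.
\end{itemize}
All three are Pareto efficient. If $W\le c$, a Pareto efficient solution has no loss. If $W>c$, its slack is less than $1$, since otherwise another item would fit. Hence its loss is less than $1$ and its relative loss is at most $\alpha$, as observed in \cite{npp}.

\subsection{The smoothed Fair Subset Sum Problem}

Fix $\phi\ge1$. For $0<\sigma\le1$, the weights are \emph{$\sigma$-perturbed} if
\[
w_i=b_i+\sigma\xi_i ,
\]
where the base weights $b_i\in[0,1-\sigma]$ are deterministic and the $\xi_i\in[0,1]$ are independent with densities at most $\phi$. Uniform noise is the case $\phi=1$. For a fairness notion $F$, the \emph{smoothed Price of Fairness} is
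\[
\pof_F(\alpha,\sigma)=\sup\ \E\left[\frac{U^*-U(x_F)}{U^*}\right].
\]
The supremum is over $n$, the base weights, the noise densities and, for separate items, the owners. We take the worst fair solution if there are several, and count the loss as zero if there is none.

Throughout, $k$ and $\phi$ are fixed, and all constants may depend on them. Logarithms are natural, $h$ is the binary entropy function, $\|\cdot\|$ is the maximum norm, and
\[
\kappa=\frac{\log k}{k-1}\in(0,\log2].
\]

We use two elementary facts about independent variables $X_1,\dots,X_N$ with densities at most $f$. If $z_1,\dots,z_r$ are linearly independent integer vectors and $I_1,\dots,I_r$ are intervals, then
\begin{equation}\label{eq:lin}
\Pr\big(\langle z_l,X\rangle\in I_l\text{ for all }l\big)\le\prod_{l=1}^r f\,|I_l| .
\end{equation}
To see this, choose a nonsingular $r\times r$ minor, whose determinant has modulus at least $1$, and condition on the other variables. If the $X_i$ are nonnegative, the volume of a simplex gives
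\begin{equation}\label{eq:simplex}
\Pr(X_1+\dots+X_N\le t)\le (ft)^N/N!\le(eft/N)^N .
\end{equation}

\subsection{Summary of results}

Table~\ref{tab} collects the bounds of Theorems~\ref{th:sep} and~\ref{th:sh}. All lower bounds use uniform noise. Theorem~\ref{th:inst} describes the loss on individual shared instances, and Corollary~\ref{cor:thr} derives the threshold above which fairness is free. Corollary~\ref{cor:knap} treats shared knapsack instances with common perturbed profits.

\begin{table}[ht]
\centering
\caption{The smoothed Price of Fairness for fixed $k$, as $\alpha\to0$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}\hline
Noise & Separate items ($MM$, $KS$, $PF$) & Shared items ($MM$, $KS$)\\ \hline
$\sigma\le\alpha/(16k)$ & $\Theta(\alpha)$ & $\Theta(\alpha)$\\
$\alpha\ll\sigma\le\alpha^{1/4}$ & $\Theta(\alpha)$ & $e^{-(\kappa+o(1))/\alpha}$\\
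$\alpha^{1/4}\le\sigma\ll1$ & $\Theta(\alpha^{3/2}/\sigma^2)$ & $e^{-(\kappa+o(1))/\alpha}$\\
constant $\sigma\le1/2$ & $\Theta(\alpha^{3/2})$ & $e^{-\Theta(1/\alpha)}$\\ \hline
\end{tabular}
\end{table}

\section{General results}\label{sec:gen}

This section asks how accurately $d$ disjoint subsets of perturbed items can meet $d$ prescribed targets. No capacity is involved.

A \emph{labeling} is a vector $x\in\{0,1,\dots,d\}^n$. Its \emph{load} $\ell(x)\in\mathbb R^d$ has coordinates $\ell_j(x)=\sum_{i:x_i=j}w_i$ for $1\le j\le d$. A point $t$ is \emph{$\delta$-covered} if $t\in\ell(x)+[0,\delta)^d$ for some $x$.

A \emph{profile} $P=(P_1,\dots,P_n)$ assigns to each item a probability distribution on the labels. It is an \emph{$a$-profile} if $P_i(j)\ge a$ for all $i$ and all $0\le j\le d$. Its mean load $\mu(P)$ has coordinates $\sum_iw_iP_i(j)$.

Let $\pi$ be a partition of the labels into $|\pi|\ge2$ blocks. Let $H_\pi(P)$ be the sum over $i$ of the entropy of the distribution that $P_i$ induces on the blocks. The \emph{strength} of $P$ is
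\[
s(P)=\min_\pi\frac{H_\pi(P)}{|\pi|-1}.
\]
The ratio compares the entropy available for choosing the blocks with the number of equations that the block weights have to satisfy.

\begin{theorem}\label{th:cover}
For every $d\ge1$ and $a,\eps,K,L>0$ there is a constant $A$ with the following property. If $n$ weights are $\sigma$-perturbed and $\sigma n\ge A$, then with probability at least $1-e^{-Kn}$, simultaneously for all $a$-profiles $P$, every point $t$ with $\|t-\mu(P)\|\le L$ is $e^{-s(P)+\eps n}$-covered.
\end{theorem}

Note that $\sigma n\ge A$ implies $n\ge A$. The proof uses three lemmas. The first shows that the covered set has volume $e^{-o(n)}$.

\begin{lemma}\label{lem:vol}
Fix $d\ge1$ and $a,\eps,\eta,K>0$. Let $n$ be large and let the weights be $\sigma$-perturbed with $\sigma\ge1/n$. Let $P$ be a fixed $a$-profile, and let $\delta\in(0,1)$ satisfy $H_\pi(P)\ge(|\pi|-1)\log(1/\delta)+\eps n$ for all $\pi$. Let $E$ be the union of the cubes $\ell(x)+[0,\delta)^d$ over all $x$ with $\|\ell(x)-\mu(P)\|\le2\sqrt W$. Then $\vol(E)\ge e^{-\eta n}$ with probability at least $1-e^{-Kn}$.
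\end{lemma}

\begin{proof}
Let $\nu=P_1\times\dots\times P_n$. Call a labeling $x$ \emph{typical} if, for every $\pi$, the sequence of blocks containing $x_1,\dots,x_n$ has $\nu$-probability at most $\delta^{|\pi|-1}$. This property does not depend on the weights. Under $\nu$, minus the logarithm of that probability has mean $H_\pi(P)$ and variance $O(n)$. So the typical labelings have mass $1-o(1)$. Put
\[
C=\sum_{x,x'\text{ typical}}\nu(x)\nu(x')\,\mathbf 1\{\|\ell(x)-\ell(x')\|<\delta\}.
\]
We bound $\E\,C^r$ for a fixed integer $r$. A pair $(x,x')$ defines integer vectors $z_1,\dots,z_d$ by $(z_j)_i=\mathbf 1\{x_i=j\}-\mathbf 1\{x'_i=j\}$, so that $\ell_j(x)-\ell_j(x')=\langle z_j,w\rangle$.

\smallskip\noindent\emph{Claim.} Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $rd$, and let $0\le q\le d$. The typical pairs for which $V'=V+\mathrm{span}(z_1,\dots,z_d)$ has dimension $\dim V+d-q$ have total mass $O(n^d\delta^q)$, with a constant depending only on $r$ and $d$.

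\smallskip
This is trivial for $q=0$, so let $q\ge1$. Fix a set $J$ of coordinates onto which $V$ projects bijectively. For each pair in question, $J$ extends by $d-q$ coordinates to a set $J'$ onto which $V'$ projects bijectively. There are $O(n^d)$ choices for $J'$ and the restrictions of $x$ and $x'$ to $J'$. Fix one such choice.

For $y\in\mathbb R^d$ put $z(y)=\sum_jy_jz_j$ and $y_0=0$. The space $Y=\{y:z(y)\in V\}$ has dimension $q$. A vector of $V'$ lies in $V$ exactly when it agrees on $J'$ with a vector of $V$, and it then equals that vector. Hence our choice determines $Y$, and it determines $z(y)$ for each $y\in Y$.

Let $\pi$ place two labels $j,j'$ in the same block if $y_j=y_{j'}$ for all $y\in Y$. The vectors of $Y$ are constant on blocks and vanish on the block of $0$, so $|\pi|-1\ge q$. Since $z(y)_i=y_{x_i}-y_{x'_i}$, the labeling $x'$ determines the block of every $x_i$. The typical $x$ with a given block sequence have mass at most $\delta^{|\pi|-1}\le\delta^q$. This proves the claim.

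\smallskip
Expand $C^r$ as a sum over $r$ pairs. The weights have densities at most $\phi n$. If the $rd$ associated vectors have rank $\rho$, then by \eqref{eq:lin} all $r$ indicators equal $1$ with probability at most $(2\phi n\delta)^\rho$. Sum over the pairs from the last to the first, applying the claim to the span $V$ of the earlier vectors. Each pair contributes a factor at most $\sum_qO(n^d\delta^q)(2\phi n\delta)^{d-q}$. Thus $\E\,C^r\le(Bn^{2d}\delta^d)^r$ for a constant $B=B(r,d,\phi)$. Choose $r>K/\eta$. By Markov's inequality, $C\le e^{\eta n}\delta^d/4$ with probability at least $1-e^{-Kn}$.

Fix weights for which this holds. Under $\nu$, the variances of the $\ell_j$ sum to at most $W$. By Chebyshev's inequality, the set $T$ of typical $x$ with $\|\ell(x)-\mu(P)\|\le2\sqrt W$ has mass at least $1/2$. The function $g=\sum_{x\in T}\nu(x)\mathbf 1_{\ell(x)+[0,\delta)^d}$ vanishes outside $E$, and satisfies $\int g\ge\delta^d/2$ and $\int g^2\le\delta^dC$. The Cauchy--Schwarz inequality gives $\vol(E)\ge\delta^d/(4C)\ge e^{-\eta n}$.
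\end{proof}

For a set $E\subset\mathbb R^d$ of finite positive volume, define
\[
D(z)=\frac{\vol((E+z)\setminus E)}{\vol(E)},\qquad Q_j=\sup_{0\le t\le5\sigma}D(te_j),
\]
where $e_j$ is the $j$th unit vector. The function $D$ is subadditive. The next lemma says that if some short shift enlarges $E$, then a random short shift very probably does so too.

\begin{lemma}\label{lem:grow}
Let $v\in[0,2\sigma]$ be a random variable with density at most $2\phi/\sigma$. For every $u\in(0,1)$,
\[
\Pr\big(D(ve_j)<u^2Q_j/500\big)\le16\phi u .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\sigma=1$. Plancherel's theorem gives $D(te_j)=\int2\sin^2(\pi t\theta)\,d\lambda(\theta)$, where $\lambda$ is the $j$th marginal of the probability density $|\widehat{\mathbf 1_E}|^2/\vol(E)$. Put $g(\theta)=\min\{1,|\theta|\}$ and $G=\int g^2\,d\lambda>0$. Then $Q_j\le50\pi^2G\le500G$.

Call $\theta\ne0$ \emph{bad} if $|\sin(\pi v\theta)|<ug(\theta)$. In that case $v\theta$ is within $ug(\theta)/2$ of an integer. This confines $v$ to at most $2|\theta|+2$ intervals of length $ug(\theta)/|\theta|$, whose total length is at most $4u$. So each $\theta$ is bad with probability at most $8\phi u$. By Markov's inequality, with probability at least $1-16\phi u$ the bad frequencies carry at most half of the measure $g^2\,d\lambda$. Then $D(ve_j)\ge u^2G\ge u^2Q_j/500$.
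\end{proof}

We now pass from a covered set of volume $e^{-o(n)}$ to a fully covered cube. Put $R=\sum_i(b_i+\sigma)$, so that $R\ge W$ and $R\ge\sigma n$.

\begin{lemma}\label{lem:cube}
Fix $d\ge1$ and $a,\eps,K>0$. Let the weights be $\sigma$-perturbed with $\sigma n$ sufficiently large, and let $P$ be a fixed $a$-profile. With probability at least $1-e^{-Kn}$ there is an axis-parallel unit cube all of whose points are $e^{-s(P)+\eps n}$-covered and lie within distance $\eps R$ of $\mu(P)$.
\end{lemma}

\begin{proof}
We have $nh(a)/d\le s(P)\le n\log(d+1)/d$, and we may assume $\eps<h(a)/(2d)$. Put $\delta=e^{-s(P)+\eps n}/2$. Then $\delta\le1/n\le\sigma$ and $\delta^{-d}\le2^d(d+1)^n$.

Let $\eps_1=\eps/(4\log(d+1))$. Set aside the $\lfloor\eps_1n\rfloor$ items with the smallest base weights as a \emph{reserve}, and let $I$ be the set of the other items. The reserve weighs at most $\eps_1R\le\eps R/2$. Sort its base weights into intervals of length $\sigma$ and pair up items within each interval. At most $\lceil1/\sigma\rceil$ items stay unpaired. As $\sigma n$ is large, we obtain at least $3dN$ pairs, where $N=\lfloor\eps_1n/(7d)\rfloor$.

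To \emph{use} a pair $\{i,i'\}$ in direction $j$ means to give one of its items label $j$ and the other label $0$. This adds $\min\{w_i,w_{i'}\}e_j$ to the load, and at our option a further $ve_j$, where $v=|w_i-w_{i'}|$. The first term translates all attainable loads by the same vector, so we omit it until the end of the proof. The variables $v$ lie in $[0,2\sigma]$ and have densities at most $2\phi/\sigma$. They are independent of each other and of the weights in $I$. Unused reserve items get label $0$.

The proof has four steps, which involve small positive constants $\tau,u,\eta$. The constant $\tau$ is fixed in Step~3, and $u$ and $\eta$ are then fixed in Step~2.

\smallskip\noindent\emph{Step 1: a large set.}
Removing the reserve lowers each $H_\pi$ by at most $\eps n/4$. Hence $H_\pi(P|_I)\ge(|\pi|-1)\log(1/\delta)+\eps n/2$. Apply Lemma~\ref{lem:vol} to $I$. Except with probability $e^{-(K+1)n}$, the resulting set $E$ has volume at least $e^{-\eta n}$.

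\smallskip\noindent\emph{Step 2: an almost covered small cube.}
While $\max_jQ_j>\tau$, use a new pair in a direction $j$ attaining the maximum, and replace $E$ by $E\cup(E+ve_j)$. Do this at most $N$ times. Call a step successful if it multiplies the volume by at least $1+u^2\tau/500$. By Lemma~\ref{lem:grow}, each step fails with conditional probability at most $16\phi u$.

The set $E$ stays inside $[0,n+1]^d$. So if $\eta$ is small in terms of $u$, $\tau$, $d$ and $\eps_1$, fewer than $N/2$ steps can succeed. The probability that all $N$ steps are performed is therefore at most $2^N(16\phi u)^{N/2}$. We choose $u$ to make this at most $e^{-(K+1)n}$.

Otherwise the process stops with all $Q_j\le\tau$. By subadditivity, $D(z)\le d\tau$ on $Z=[0,5\sigma]^d$. Fubini's theorem gives
\[
\int_E\vol\big((y+Z)\setminus E\big)\,dy=\vol(E)\int_ZD(z)\,dz\le(5\sigma)^dd\tau\,\vol(E).
\]
So we can fix a point $y$ with $\vol((y+Z)\setminus E)\le(5\sigma)^dd\tau$.

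\smallskip\noindent\emph{Step 3: a fully covered small cube.}
Take $N$ new groups of $d$ pairs, and use the pairs of each group in the $d$ different directions. A group offers an optional shift $V\in[0,2\sigma]^d$ with density at most $(2\phi/\sigma)^d$. For a fixed $t\in y+[2\sigma,5\sigma]^d$ we have $t-V\in y+Z$, and so $\Pr(t-V\notin E)\le(10\phi)^dd\tau$.

The cube $y+[2\sigma,5\sigma]^d$ contains at most $(4/\delta)^d\le8^d(d+1)^n$ points of $\delta\mathbb Z^d$. The probability that all groups fail for one of these points is at most
\[
8^d(d+1)^n\big((10\phi)^dd\tau\big)^N .
\]
We choose $\tau$ to make this at most $e^{-(K+1)n}$. Outside this event all these grid points are $\delta$-covered. Rounding down to the grid shows that every point of $y+[3\sigma,5\sigma]^d$ is $2\delta$-covered.

\smallskip\noindent\emph{Step 4: a unit cube.}
Use $N$ new pairs in each direction. If a covered box has all sides at least $2\sigma$, its union with its shift by $ve_j$ is a covered box whose $j$th side is longer by $v$. By \eqref{eq:simplex}, the $N$ increments in a given direction sum to less than $1$ with probability at most $(2e\phi/(\sigma N))^N$. This is at most $e^{-(K+1)n}$ when $\sigma n$ is large. So we obtain a $2\delta$-covered unit cube.

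\smallskip
The total failure probability is at most $(d+3)e^{-(K+1)n}\le e^{-Kn}$. Now restore the omitted translation. In every labeling that we used, the load of $I$ is within $2\sqrt R$ of $\mu(P|_I)$. The reserve contributes between $0$ and $\eps R/2$ to each coordinate of the load and of the mean. Hence the cube lies within $2\sqrt R+\eps R/2+2\delta\le\eps R$ of $\mu(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Put $\eps_2=\min\{1/4,\ \eps/(8\log(d+1))\}$. Let $J$ consist of the $\lceil\eps_2n\rceil$ items with the largest base weights, and let $I$ be the set of the other items. By \eqref{eq:simplex} there is a constant $\zeta\in(0,\eps_2]$ such that $\sum_{i\in J}\xi_i\ge\zeta n$, except with probability $e^{-(K+1)n}$. In that case $w(J)\ge\zeta R$.

Put $\eps'=\min\{\eps/4,\ a\zeta/(4d)\}$. By compactness there is a finite set $\mathcal N$ of label distributions with entries at least $a$ that approximates every such distribution to within $\eps'$, both in each entry and in the entropy induced on each partition. Apply Lemma~\ref{lem:cube} to $I$ and every profile in $\mathcal N^I$, with $\eps'$ in place of $\eps$ and $2(K+1)+\log|\mathcal N|$ in place of $K$. All these applications succeed except with probability $e^{-(K+1)n}$.

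Assume that both events hold, and take any $P$ and $t$ as in the theorem. Approximate $P|_I$ by $P'\in\mathcal N^I$. Then $s(P')\ge s(P)-\eps n/2$. So the items of $I$ alone $e^{-s(P)+\eps n}$-cover a cube $y+[0,1]^d$ with $\|y-\mu(P|_I)\|\le2\eps'R$. For $A$ large, the vector $r=t-y$ satisfies
\[
\|r-\mu(P|_J)\|\le2\eps'R+L\le a\,w(J)/d-1 .
\]
Each coordinate of $\mu(P|_J)$ is at least $a\,w(J)$, and the coordinates sum to at most $(1-a)w(J)$. Hence $r_j\ge1$ and $\sum_jr_j\le w(J)$.

For $j=1,\dots,d$ in turn, give label $j$ to new items of $J$ until their weight lies in $[r_j-1,r_j]$. The items do not run out, and the remaining ones get label $0$. Then $t$ minus the load of $J$ lies in $y+[0,1]^d$, which is covered by $I$.
\end{proof}

\subsection{Symmetric profiles}

For shared items we need profiles that treat all agents alike. For a vector $p$ with entries in $[0,1]$, put
\[
H(p)=\sum_ih(p_i),\qquad m(p)=\sum_ip_i,\qquad
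\Psi(p)=\min\Big\{H(p),\ \frac{H(p)+m(p)\log k}{k}\Big\}.
\]
The following calculation is proved in the Appendix.

\begin{lemma}\label{lem:ent}
The uniform profile on $k$ labels has strength $\kappa n$. The profile $P_i=(1-p_i,p_i/k,\dots,p_i/k)$ on the labels $0,1,\dots,k$ has strength $\Psi(p)$.
\end{lemma}

\begin{corollary}\label{cor:all}
Fix $a,\eps,K>0$, and let $n$ weights be $\sigma$-perturbed with $\sigma n$ sufficiently large. With probability at least $1-e^{-Kn}$, the following hold for every set $S$ of at least $an$ items and every $p\in[a,1-a]^S$.
\begin{itemize}
\item[(i)] If $\sum_jt_j=w(S)$ and $|t_j-w(S)/k|\le1$ for all $j$, then $S$ can be divided among the $k$ agents so that agent $j$ gets at least $t_j-e^{-\kappa|S|+\eps n}$.
\item[(ii)] If $|t_j-\langle w,p\rangle/k|\le2$ for all $j$, then $S$ contains $k$ disjoint bundles with weights in $(t_j-e^{-\Psi(p)+\eps n},\,t_j]$.
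\item[(iii)] Some subset of $S$ has weight in $(\langle w,p\rangle-e^{-H(p)+\eps n},\,\langle w,p\rangle]$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:cover} and Lemma~\ref{lem:ent} to $S$ with $d=k-1$, $d=k$ and $d=1$, respectively. In (i), label $0$ stands for agent $k$. Use $(K+1)/a$ in place of $K$, and take a union bound over the at most $2^n$ sets $S$.
\end{proof}

\section{Smoothed Price of Fairness for the fair subset sum problem with $k$ agents}\label{sec:pof}

In this section $c=1/\alpha$ is assumed to be sufficiently large.

\subsection{Separate item sets}\label{sec:sep}

We begin with the lower bound. In the following instance, fairness protects small items whose removal would allow a better fit.

\begin{example}\label{ex:sep}
Let $\sigma\le1/2$ and let the noise be uniform. Agents $2,\dots,k$ each own one \emph{small} item with base weight $1/8$. Agent $1$ owns $N=\lceil c/(1-\sigma/2)\rceil$ items with a common base weight $b$, chosen so that $\E W=c+1/16$. Then $7/16\le b\le1-\sigma$. With probability at least $4^{1-k}$ all small items weigh at most $1/4$. Condition on any such values.

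Let $x^\circ$ keep all small items and give agent $1$ as much as possible, so that $u_1(x^\circ)\ge c-k$. Every solution with positive utilities is weakly dominated by $x^\circ$. Hence $x^\circ$ is, up to equal utilities, the only maximin and the only Kalai--Smorodinsky solution. A solution $y$ that omits a small item has $\sum_ju_j(y)/u_j(x^\circ)\le c/(c-k)+k-2\le k$. So $x^\circ$ is also proportional fair.

Let $X=W-c$ and $I=[1/16,\ 1/16+\sigma\sqrt c]$. Suppose that $X\in I$ and
\begin{equation}\label{eq:good}
rb+1/16<X\le rb+1/8\quad\text{for an integer }0\le r\le1/(16\sigma).
\end{equation}
Then $r=O(\sqrt c)$, so $r<N$. Any $r$ items of agent $1$ weigh between $rb$ and $rb+1/16$. So $x^\circ$ omits at least $r+1$ of them, and $U(x^\circ)\le W-(r+1)b$. On the other hand, omitting $r$ of them and one small item is feasible, so $U^*\ge W-rb-5/16$. The loss is at least $b-5/16\ge1/8$.

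Up to a constant, $X$ is $\sigma$ times a sum of $N=\Theta(c)$ independent uniform variables. Its conditional mean is within $k\sigma$ of $1/16$. By the local central limit theorem for densities \cite{petrov}, $X$ has density $\Omega(1/(\sigma\sqrt c))$ throughout $I$. The points of $I$ satisfying \eqref{eq:good} have total length $\Omega(\min\{\sigma\sqrt c,1/\sigma\})$. So the expected loss is $\Omega(\min\{1,1/(\sigma^2\sqrt c)\})$.
\end{example}

No instance is worse by more than a constant factor.

\begin{theorem}\label{th:sep}
Consider FSSP with separate items and a fixed number $k\ge2$ of agents. For $F\in\{MM,KS,PF\}$, all sufficiently small $\alpha$, and uniformly in $0<\sigma\le1/2$,
\[
\pof_F(\alpha,\sigma)=\Theta\big(\min\{\alpha,\ \alpha^{3/2}/\sigma^2\}\big).
\]
The upper bound holds even for the worst Pareto efficient solution.
\end{theorem}

\begin{proof}
The lower bound follows from Example~\ref{ex:sep}, since $U^*\le c$. Let $\Lambda<1$ be the largest loss of a Pareto efficient solution. If $\Lambda>0$, then $W>c$ and $U^*>c-1$. So it suffices to show that $\E\Lambda=O(1/(\sigma^2\sqrt c))$ for $\sigma\ge c^{-1/4}$.

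Let $W_j$ be the total weight owned by agent $j$, and put
\[
\Delta=\min_{J\subseteq\{1,\dots,k\}}\Big|\sum_{j\in J}W_j-c\Big| .
\]
We show that the loss is small unless $\Delta$ is small, and that $\Delta$ is rarely small.

Take $A\ge2$ from Theorem~\ref{th:cover} with $d=K=L=1$, $a=1/2$ and $\eps=\log2-1/2$. Put $m_0=\lceil A/\sigma\rceil$. Let $m\ge m_0$, and consider an agent who owns at least $m$ items. Let $y$ be half the weight of its first $m$ items. With probability at least $1-e^{-m}$, these items $e^{-m/2}$-cover the interval $[y,y+1]\subseteq[0,m]$. Let $G_m=e^{-m/2}$ if this holds for all such agents, and $G_m=1$ otherwise. Then $\E G_m\le(k+1)e^{-m/2}$. With $z_m=k(m+1)+1$, we claim that
\begin{equation}\label{eq:imp}
\Delta\ge z_m\quad\Longrightarrow\quad\Lambda\le G_m .
\end{equation}

We may assume $W>c$ and $G_m<1$. Let a Pareto efficient solution have utilities $u_j$ and slack $s<1$. Taking $J=\{j:u_j>W_j/2\}$ gives $\Delta\le1+\sum_j\min\{u_j,W_j-u_j\}$. So some agent $j$ has $m+1\le u_j\le W_j-m-1$, and in particular owns at least $m$ items. Put $t=u_j+s\in[m,W_j-m]$. The items of this agent other than the first $m$ weigh at least $t$. Adding them one by one, we find a subset whose weight $r$ satisfies $t-r\in[y,y+1]$. Hence the agent owns a bundle with weight in $(t-e^{-m/2},t]$. This bundle can feasibly replace its current one. Pareto efficiency gives $s<e^{-m/2}$, which proves \eqref{eq:imp}.

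Next let $0\le m\le\sqrt c$ and $1\le z\le c/4$. Condition on the first $m$ items of every agent, or on all its items if it has fewer. We claim that
\begin{equation}\label{eq:anti}
\Pr(\Delta<z\mid\text{these items})=O\big(z/(\sigma\sqrt c)\big).
\end{equation}
A group $J$ can have total weight within $z$ of $c$ only if it owns at least $3c/4$ items. At least $c/2$ of them are then unconditioned. By the Kolmogorov--Rogozin inequality \cite{petrov}, a sum of $N$ independent variables with densities at most $\phi$ lies in a given unit interval with probability $O(N^{-1/2})$. Apply this to the unconditioned $\xi_i$ and an interval of length $2z/\sigma$. Summing over the $2^k$ groups gives \eqref{eq:anti}.

Finally put $m_1=\lfloor\sqrt c\rfloor$, which exceeds $m_0$. By \eqref{eq:imp},
\[
\Lambda\le\mathbf 1\{\Delta<z_{m_0}\}+\sum_{m=m_0}^{m_1-1}G_m\mathbf 1\{\Delta<z_{m+1}\}+G_{m_1}.
\]
The variable $G_m$ depends only on the first $m$ items of each agent. So \eqref{eq:anti} yields
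\[
\E\Lambda=O\Big(\frac{m_0+\sum_mme^{-m/2}}{\sigma\sqrt c}+e^{-m_1/2}\Big)=O\Big(\frac1{\sigma^2\sqrt c}\Big).\qedhere
\]
\end{proof}

\subsection{Shared item set}\label{sec:sh}

With shared items, maximin and Kalai--Smorodinsky solutions coincide, and a proportional fair solution is system optimal whenever it exists \cite{npp}. We therefore consider only maximin fairness. The first example shows that noise much smaller than $\alpha$ does not help.

\begin{example}\label{ex:sh}
Let $\sigma\le\alpha/(16k)$. Let $N=kq+1$ be the smallest integer of this form with $N\ge c$. Then $c/N\ge7/8$ and $N\sigma\le1/(8k)$. Take $N$ large items with base weight $c/N-\sigma$ and $k$ small items with base weight $1/(4k)$. The small items weigh at most $1/2$ in total.

The large items weigh between $c-1/(8k)$ and $c$ in total, so $U^*\ge c-1/16$. A solution that contains all of them contains no small item, and gives some agent at most $qc/N$. Giving each agent $q$ large items and one small item is feasible, and gives everyone more than $qc/N$. So $x_{MM}$ omits a large item, and $U(x_{MM})\le c-7/8+1/2$. The loss exceeds $1/4$ for every outcome of the noise.
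\end{example}

For larger noise we can describe the loss instance by instance. When $0<c<W$, let
\[
\mathcal P=\{p\in[0,1]^n:\langle w,p\rangle=c\}
\]
be the set of fractional selections that fill the capacity. Let $p^*$ be the unique maximizer of $H$ on $\mathcal P$, and put
\[
H^*=H(p^*),\qquad m^*=m(p^*),\qquad\Psi^*=\max_{p\in\mathcal P}\Psi(p).
\]
These quantities are obtained by maximizing concave functions. Informally, an optimal set has about $m^*$ items and can be divided evenly to within $e^{-\kappa m^*}$, while the next best set is lighter by about $e^{-H^*}$.

\begin{theorem}\label{th:inst}
Consider FSSP with a fixed number $k\ge2$ of agents and $n\to\infty$ shared items whose weights are $\sigma$-perturbed, where $\sigma n\to\infty$. Fix $\eta,\eps\in(0,1)$. With probability $1-o(1)$, if $\eta n\le c\le W-\eta n$, then every maximin solution has the following properties.
\begin{itemize}
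\item[(a)] $|\log(c-U^*)+H^*|\le\eps n$ and $|\log(c-U(x_{MM}))+\Psi^*|\le\eps n$.
\item[(b)] If $\kappa m^*\ge H^*+\eps n$, then $U(x_{MM})=U^*$.
\item[(c)] If $\kappa m^*\le H^*-\eps n$, then $U(x_{MM})<U^*$ and $|\log(U^*-U(x_{MM}))+\Psi^*|\le\eps n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\theta>0$ be sufficiently small in terms of $\eps$ and $k$, and let $S^*$ be an optimal item set. We may assume $c\ge\eta n$. The probabilities below are not conditioned on the event $c\le W-\eta n$, which is used only in the deterministic deductions.

\smallskip\noindent\emph{Upper bounds on the slacks.}
For $p\in\mathcal P$, the vector $(1-\theta/3)p+(\theta/3)(c/W)\mathbf 1$ lies in $\mathcal P$ and has entries in $[\theta\eta/3,\,1-\theta\eta/3]$. The functions $H$ and $\Psi$ are concave with values in $[0,n]$, so this change lowers them by at most $\theta n/3$. Apply Corollary~\ref{cor:all} with $a=\theta\eta/3$ and with $\theta/3$ in place of $\eps$. Part (iii) bounds the optimal slack. Part (ii), with all $t_j=c/k$, shows that the maximin value is at least $c/k-e^{-\Psi^*+2\theta n/3}$. Since the utilities sum to at most $c$, we obtain
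\begin{equation}\label{eq:up}
c-U^*\le e^{-H^*+\theta n},\qquad
\sum_j|u_j(x_{MM})-c/k|\le e^{-\Psi^*+\theta n}.
\end{equation}
Also $|S^*|>c-1\ge an$, so part (i) applies to $S^*$ and gives
\begin{equation}\label{eq:split}
U^*-U(x_{MM})\le e^{-\kappa|S^*|+\theta n}.
\end{equation}

\smallskip\noindent\emph{Counting item sets.}
Divide $[0,1]$ into $n$ equal cells and condition on the cell of each $\xi_i$. With probability at least $1-1/n$, each $\xi_i$ falls in a cell of probability at least $n^{-3}$. The weights are then conditionally independent with densities at most $f=\phi n^4$. Let $\bar w_i$ be the smallest value of $w_i$ in its cell, and put
\[
\mathcal F=\{S:|\bar w(S)-c|\le2\}.
\]
This family is determined by the cells. It contains every feasible set with slack at most $1$, and its members satisfy $|w(S)-c|\le3$. If $W>c$, it contains $S^*$ and the item set of $x_{MM}$, so we may assume that it is nonempty. Let $N=|\mathcal F|$, let $N_m$ be the number of its members of size $m$, and put
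\[
M=\max_m\ \min\{N_m,\ (N_mk^m)^{1/k}\}.
\]

Suppose $N_m>0$, and let $q_i$ be the fraction of these $N_m$ sets that contain $i$. Subadditivity of entropy gives $\log N_m\le H(q)$. Also $m(q)=m$ and $|\langle w,q\rangle-c|\le3$. By scaling down either $q$ or $\mathbf 1-q$, we reach a point of $\mathcal P$ while changing each coordinate by at most $3/(\eta n)$. Hence some $p\in\mathcal P$ satisfies
\begin{equation}\label{eq:count}
\log N_m\le H(p)+o(n),\qquad m=m(p)+O(1).
\end{equation}
In particular, $N\le e^{H^*+o(n)}$ and $M\le e^{\Psi^*+o(n)}$.

\smallskip\noindent\emph{Excluding coincidences.}
Call a feasible set in $\mathcal F$ \emph{tight} if its slack is at most $e^{2\theta n}/N$. With conditional probability $1-o(1)$, the following four statements hold.
\begin{itemize}
\item[(E1)] No feasible $S\in\mathcal F$ has slack at most $e^{-\theta n}/N$.
\item[(E2)] No tight $S$ has $N_{|S|}\le Ne^{-3\theta n}$.
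\item[(E3)] There is no tight $S$ and $S'\in\mathcal F\setminus\{S\}$ with $|w(S)-w(S')|\le e^{-3\theta n}/N$.
\item[(E4)] No solution with nonempty bundles and item set in $\mathcal F$ has all utilities within $e^{2\theta n}/M$ of $c/k$ and slack at most $e^{-2k\theta n}/M$.
\end{itemize}
Indeed, by \eqref{eq:lin} the expected numbers of violations of (E1), (E2) and (E3) are at most $fe^{-\theta n}$, $(n+1)fe^{-\theta n}$ and $2f^2e^{-\theta n}$. For (E3) we use that distinct nonempty sets have linearly independent indicator vectors.

For (E4), treat each size $m$ separately. If $N_m\le M$, the expected number of sets with such a small slack is at most $fe^{-2k\theta n}$. Otherwise $N_mk^m\le M^k$. In this case apply \eqref{eq:lin} to the total weight and to $k-1$ of the bundles. The expected number of violating solutions is at most
\[
M^k\,(2fe^{2\theta n}/M)^{k-1}\,fe^{-2k\theta n}/M\le(2f)^ke^{-2\theta n}.
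\]

\smallskip\noindent\emph{Proof of (a).}
By \eqref{eq:up} and (E1), the set $S^*$ is tight, $N\ge e^{H^*-2\theta n}$, and $c-U^*\ge e^{-H^*-2\theta n}$. The bundles of $x_{MM}$ are nonempty, because $n\ge c\ge k$. By \eqref{eq:up}, its utilities are within $e^{2\theta n}/M$ of $c/k$. So (E4) gives
\begin{equation}\label{eq:low}
c-U(x_{MM})\ge e^{-\Psi^*-(2k+1)\theta n}.
\end{equation}
Together with \eqref{eq:up}, these bounds prove (a).

\smallskip\noindent\emph{Proof of (b).}
Since $h''\le-4$, every $p\in\mathcal P$ satisfies
\begin{equation}\label{eq:conc}
H(p)\le H^*-2\sum_i(p_i-p_i^*)^2\le H^*-2(m(p)-m^*)^2/n .
\end{equation}
By (E2), $N_{|S^*|}\ge e^{H^*-5\theta n}$. So \eqref{eq:count} and \eqref{eq:conc} give $|S^*|\ge m^*-2\sqrt\theta\,n$. By \eqref{eq:split} and the hypothesis of (b),
\[
U^*-U(x_{MM})\le e^{-H^*-\eps n+3\sqrt\theta\,n}\le e^{-3\theta n}/N .
\]
By (E3), the item set of $x_{MM}$ is $S^*$ itself.

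\smallskip\noindent\emph{Proof of (c).}
Let $p\in\mathcal P$. If $|m(p)-m^*|\le\eps n/2$, then $\kappa m(p)\le H^*-\eps n/2$, and so
\[
\Psi(p)\le\frac{H(p)+(k-1)\kappa m(p)}k\le H^*-\eps n/4 .
\]
Otherwise \eqref{eq:conc} gives $\Psi(p)\le H(p)\le H^*-\eps^2n/2$. Thus $\Psi^*\le H^*-\eps^2n/4$. For small $\theta$, \eqref{eq:up} and \eqref{eq:low} now show that the optimal slack is at most half the slack of $x_{MM}$. The loss is therefore within a factor $2$ of the slack of $x_{MM}$, and (c) follows from the same two bounds.
\end{proof}

When the weights have a limiting distribution, the criterion becomes a single threshold. The next statement covers, for example, i.i.d.\ weights with any bounded density on $[0,1]$ (take $\sigma=1$).

\begin{corollary}\label{cor:thr}
In the setting of Theorem~\ref{th:inst}, suppose that the empirical distribution of the weights converges in probability to the law of a variable $\omega$ with $\Pr(\omega=0)=0$. Suppose also that $c/n\to\gamma\,\E\omega$ with $0<\gamma<1$. Put
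\[
p_\beta(w)=\frac1{1+e^{-\beta w}},\qquad
\gamma(\beta)=\frac{\E[\omega\,p_\beta(\omega)]}{\E\omega},\qquad
G(\beta)=\E\big[\kappa\,p_\beta(\omega)-h(p_\beta(\omega))\big].
\]
Then $G$ has a unique zero $\beta_k$, and $\gamma_k=\gamma(\beta_k)$ lies in $(1/2,1)$. With probability $1-o(1)$, every maximin solution is system optimal if $\gamma>\gamma_k$, and none is if $\gamma<\gamma_k$.
\end{corollary}

\begin{proof}
The map $\beta\mapsto\gamma(\beta)$ is an increasing bijection from $\mathbb R$ to $(0,1)$, with $\gamma(0)=1/2$. For $0<p\le1/2$ we have $h(p)\ge2p\log2>\kappa p$. So $G(\beta)<0$ for $\beta\le0$. On $[0,\infty)$ the function $G$ is continuous and strictly increasing, with limit $\kappa>0$. This proves the claims about $\beta_k$ and $\gamma_k$.

By Lagrange multipliers, $p^*_i=p_{\beta^{(n)}}(w_i)$, where $\beta^{(n)}$ solves $\sum_iw_ip_\beta(w_i)=c$. By monotonicity, $\beta^{(n)}$ converges in probability to the solution $\beta$ of $\gamma(\beta)=\gamma$. Hence
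\begin{equation}\label{eq:G}
(\kappa m^*-H^*)/n\to G(\beta)\quad\text{in probability}.
\end{equation}
For small $\eta$, the condition $\eta n\le c\le W-\eta n$ holds with probability $1-o(1)$. Now apply parts (b) and (c) of Theorem~\ref{th:inst}.
\end{proof}

For weights uniform on $[0,1]$, solving $G(\beta)=0$ numerically gives $\gamma_2\approx0.82$, $\gamma_3\approx0.88$ and $\gamma_4\approx0.91$. Instances just below the threshold provide the lower bound in the next theorem.

\begin{theorem}\label{th:sh}
Consider FSSP with shared items and a fixed number $k\ge2$ of agents, and let $\alpha\to0$.
\begin{itemize}
\item[(a)] If $\sigma\le\alpha/(16k)$, then $\pof_{MM}(\alpha,\sigma)=\Theta(\alpha)$.
\item[(b)] If $\sigma\le1/2$ and $\sigma/\alpha\to\infty$, then
\[
\exp\Big(-\frac{\kappa+o(1)}{(1-\sigma)\alpha}\Big)\le\pof_{MM}(\alpha,\sigma)\le\exp\Big(-\frac{\kappa-o(1)}{\alpha}\Big).
\]
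\end{itemize}
In particular, $\pof_{MM}(\alpha,\sigma)=k^{-(1+o(1))/((k-1)\alpha)}$ if $\sigma/\alpha\to\infty$ and $\sigma\to0$.
\end{theorem}

\begin{proof}
Part (a) follows from Example~\ref{ex:sh} and the general upper bound $\alpha$.

\smallskip\noindent\emph{Lower bound in (b).}
By passing to subsequences we may assume $\sigma\to\sigma_0\in[0,1/2]$. Take all $b_i=1-\sigma$ and uniform noise. The limit $\omega$ is uniform on $[1-\sigma_0,1]$, and equals $1$ if $\sigma_0=0$. Fix $\beta\in(0,\beta_k)$ and take $n=\lceil c/(\gamma(\beta)\E\omega)\rceil$ items, so that $c\le n\le3c$.

Every weight is at least $1-\sigma$, so $m^*\le c/(1-\sigma)$. Since $G(\beta)<0$, \eqref{eq:G} shows that Theorem~\ref{th:inst}(c) applies. Thus with probability $1-o(1)$,
\[
-\log(U^*-U(x_{MM}))\le\Psi^*+o(c)\le H^*+o(c)\le\frac{\kappa c}{1-\sigma}+3|G(\beta)|c+o(c).
\]
As $U^*\le c$, letting $\beta$ increase to $\beta_k$ proves the lower bound.

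\smallskip\noindent\emph{Upper bound in (b).}
Fix $\eps>0$. There is no loss unless $W>c$, so we may assume $n>c$. Let $T$ consist of the first $\min\{n,\lceil3c\rceil\}$ items, so that $c<|T|\le4c$. Apply Corollary~\ref{cor:all} to $T$ with $a=1/8$ and $K=1$. It fails with probability at most $e^{-c}\le e^{-\kappa c}$. Assume that it holds and that $W>c$. We show that the loss is at most $k\delta$, where $\delta=e^{-\kappa(c-1)+4\eps c}$.

Let $S^*$ be an optimal item set, so that $|S^*|\ge w(S^*)>c-1$. Below, to distribute items \emph{greedily} means to give each in turn to a currently poorest agent. The resulting utilities differ by at most $1$.
\begin{itemize}
\item \emph{Case 1: $|S^*\cap T|\ge c-1$.} Distribute $S^*\setminus T$ greedily, obtaining utilities $g_j$. The numbers $t_j=U^*/k-g_j$ sum to $w(S^*\cap T)$ and are within $1$ of their average. By Corollary~\ref{cor:all}(i), the set $S^*$ can be divided so that every agent gets at least $U^*/k-\delta$. Hence $U(x_{MM})\ge U^*-k\delta$.

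\item \emph{Case 2: $|S^*\cap T|<c-1$.} Then $T$ is not the whole item set, so $|T|\ge3c$, and $S=T\setminus S^*$ has between $2c$ and $4c$ items. Put $q=\min\{1/2,\ c/w(S)\}$. Then $1/4\le q\le1/2$ and $q|S|\ge c$. The constant vector $p=(q,\dots,q)$ on $S$ has $m(p)\ge c$ and $H(p)\ge2q|S|\log2\ge\kappa c$. Therefore $\Psi(p)\ge\kappa c$.

Let $r=c-q\,w(S)\in[0,c]$. Choose a subset of $S^*$ with weight in $(r-1,r]$ and distribute it greedily. The resulting utilities $g_j$ are within $2$ of $r/k$. So the targets $t_j=c/k-g_j$ are within $2$ of $q\,w(S)/k$. By Corollary~\ref{cor:all}(ii), we can add items of $S$ so that every utility lies in $(c/k-\delta,\,c/k]$. This solution is feasible, and so $U(x_{MM})\ge c-k\delta$.
\end{itemize}
The expected relative loss is therefore at most $k\delta+e^{-\kappa c}$. As $\eps$ was arbitrary, the upper bound follows.
\end{proof}

The extension of FSSP to items with profits is proposed in \cite{npp}. For shared items on whose perturbed profits the agents agree, the gap below the optimum is typically at least inverse polynomial. As a result no threshold appears in the following range of capacities.

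\begin{corollary}\label{cor:knap}
Fix $k\ge2$ and $\eta>0$. Let $n\to\infty$ shared items have arbitrary weights in $[0,1]$, and let $\eta n\le c\le n$. Suppose that the utility of an agent is the total profit of its bundle, where the profits are the same for all agents and are $\sigma$-perturbed with $\sigma n\to\infty$. Then every maximin solution is system optimal with probability at least $1-e^{-(\kappa-o(1))c}$.
\end{corollary}

\begin{proof}
Profits are almost surely positive, so an optimal set has at least $c-1$ items. Apply Corollary~\ref{cor:all}(i) to the profits. Except with probability $e^{-n}$, the loss is at most $z=ke^{-\kappa(c-1)+\eps n}$.

We now use the winner gap argument of \cite{bv}. The best and the second best feasible set differ in some item $i$. Given the other profits, the best value with $i$ minus the best value without $i$ equals the profit of $i$ plus a constant. Hence the gap between the two best sets is at most $z$ with probability at most $2n\phi z/\sigma$. If the gap exceeds $z$, a loss of at most $z$ must be zero. As $\eps>0$ was arbitrary, the claim follows.
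\end{proof}

\section{Conclusions}\label{sec:con}

For small items, the worst-case Price of Fairness has the same order with separate and with shared items. After a perturbation with $\alpha\ll\sigma\le1/2$, it is polynomial in $\alpha$ in the first model and exponentially small in $1/\alpha$ in the second. With shared items and a capacity above the threshold of Corollary~\ref{cor:thr}, the two goals of the decision maker do not conflict. With high probability, selecting a heaviest feasible item set and then dividing it so as to maximize the smallest utility gives an exact maximin solution.

Several questions remain. For shared items we have not determined the price when $\sigma/\alpha$ is a constant larger than $1/(16k)$. For constant $\sigma$, our bounds on the exponent differ by a factor $1-\sigma$. The behavior at $\gamma=\gamma_k$ and the case of a growing number of agents are also open. Finally, our proofs bound the loss of exact fair solutions and do not give a polynomial-time method for finding them.

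\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
Partition $j\ge2$ equally likely points into $r$ blocks of sizes $n_1,\dots,n_r$. By convexity, $z\log z\le(z-1)\,j\log j/(j-1)$ for $1\le z\le j$. So the entropy of the partition satisfies
\begin{equation}\label{eq:part}
\log j-\frac1j\sum_ln_l\log n_l\ \ge\ \frac{r-1}{j-1}\log j ,
\end{equation}
with equality for $r=j$. Taking $j=k$ proves the first claim.

For the second claim, write $\Psi=\Psi(p)$. For real $z\in[0,k]$ define
\[
A(z)=\sum_ih\Big(\frac{zp_i}k\Big),\qquad
B(z)=-\sum_i\Big[\Big(1-\frac{zp_i}k\Big)\log\Big(1-\frac{zp_i}k\Big)+\frac{zp_i}k\log\frac{p_i}k\Big].
\]
Both functions are concave, and $B(z)=A(z)+(z/k)\,m(p)\log z$. Since $B(0)=0$ and $B(k)\ge k\Psi$, we have $B(j)\ge j\Psi$ for $1\le j\le k$. Since $A(1)=B(1)\ge\Psi$ and $A(k)=H(p)\ge\Psi$, we also have $A(j)\ge\Psi$ for $1\le j\le k$.

Let $\pi$ have $r+1$ blocks, and let $j$ labels lie outside the block of $0$. If $j=1$, then $r=1$ and $H_\pi(P)=A(1)\ge\Psi$. If $j\ge2$, the chain rule for entropy and \eqref{eq:part} give
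\[
H_\pi(P)\ge A(j)+\frac{r-1}{j-1}\big(B(j)-A(j)\big)
=\frac{(j-r)A(j)+(r-1)B(j)}{j-1}\ge r\Psi .
\]
Thus $s(P)\ge\Psi$. The partition $\{0\},\{1,\dots,k\}$ and the partition into singletons give the two terms in the definition of $\Psi$. Hence $s(P)=\Psi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bfgp} Bai Y., U. Feige, P. G\"olz, A.D. Procaccia (2022). Fair allocations for smoothed utilities, \emph{Proceedings of EC 2022}.

\bibitem{bbs} Barman S., U. Bhaskar, N. Shah (2020). Optimal bounds on the price of fairness for indivisible goods, arXiv:2007.06242.

\bibitem{bme} Bauke H., S. Mertens, A. Engel (2003). Phase transition in multiprocessor scheduling, \emph{Physical Review Letters}, 90, 158701. arXiv:cond-mat/0208081.

\bibitem{blms} Bei X., X. Lu, P. Manurangsi, W. Suksompong (2019). The price of fairness for indivisible goods, arXiv:1905.04910.

\bibitem{bv} Beier R., B. V\"ocking (2006). Typical properties of winners and losers in discrete optimization, \emph{SIAM Journal on Computing}, 35(4), 855--881.

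\bibitem{bft} Bertsimas D., V. Farias, N. Trichakis (2011). The price of fairness, \emph{Operations Research}, 59(1), 17--31.

\bibitem{bcp} Borgs C., J. Chayes, B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem, \emph{Random Structures and Algorithms}, 19, 247--288.

\bibitem{bk} Bovier A., I. Kurkova (2007). Poisson convergence in the restricted $k$-partitioning problem, \emph{Random Structures and Algorithms}, 30. arXiv:cond-mat/0409532.

\bibitem{cdg} Cao Y., Y. Ding, D. Granot (2023). Tight bounds for the price of fairness, arXiv:2311.18339.

\bibitem{ckkk} Caragiannis I., C. Kaklamanis, P. Kanellopoulos, M. Kyropoulou (2012). The efficiency of fair division, \emph{Theory of Computing Systems}, 50(4), 589--610.

\bibitem{dgkps} Dickerson J.P., J. Goldman, J. Karp, A.D. Procaccia, T. Sandholm (2014). The computational rise and fall of fairness, \emph{Proceedings of AAAI 2014}.

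\bibitem{gl} Glazner N., A. Leshem (2026). Asymptotic max-min fair allocation with random utilities, arXiv:2609.19319.

\bibitem{kklo} Karmarkar N., R.M. Karp, G.S. Lueker, A.M. Odlyzko (1986). Probabilistic analysis of optimum partitioning, \emph{Journal of Applied Probability}, 23(3), 626--645.

\bibitem{lueker} Lueker G.S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems, \emph{Random Structures and Algorithms}, 12(1), 51--62.

\bibitem{ms} Manurangsi P., W. Suksompong (2020). Closing gaps in asymptotic fair division, arXiv:2004.05563.

\bibitem{npp} Nicosia G., A. Pacifici, U. Pferschy (2017). Price of Fairness for allocating a bounded resource, \emph{European Journal of Operational Research}, 257(3), 933--943. arXiv:1508.05253.

\bibitem{odl} Odlyzko A.M. (1988). On subspaces spanned by random selections of $\pm1$ vectors, \emph{Journal of Combinatorial Theory, Series A}, 47(1), 124--133.

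\bibitem{petrov} Petrov V.V. (1975). \emph{Sums of Independent Random Variables}, Springer, Chapters III and VII.

\bibitem{pittel} Pittel B. (2022). Perfect partitions of a random set of integers, arXiv:2210.00656.

\bibitem{st} Spielman D.A., S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{Journal of the ACM}, 51(3), 385--463.

\end{thebibliography}
\end{document}
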